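\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}_{\min}}
\newcommand{\vb}{\overline{v}}
\newcommand{\condition}[2]{\par\medskip\noindent
\framebox[\linewidth]{\parbox{.95\linewidth}{\textbf{#1.} \itshape #2}}\par\medskip}

\title{A short proof and a cubic algorithm for inheritance of
$\F$-convexity under minimum partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(N,E,w)$ be a finite edge-weighted graph. A coalition $A\subseteq N$ is
split into the components that remain when the lightest edges of the subgraph
induced by $A$ are removed. Summing a game $v$ over these components gives the
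$\Pm$-restricted game $\vb$. Skoda proved that one can decide in $O(|N|^6)$ time
whether $\vb$ is $\F$-convex for every superadditive and $\F$-convex game $v$,
where $\F$ is the family of connected coalitions. We give a short proof of this
theorem that starts from the definitions and lowers the bound to $O(|N|^3)$. It
rests on two conditions, both expressed through the graphs obtained from $G$ by
deleting one vertex.
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players, and let $G=(N,E,w)$ be a simple graph whose
edges carry real weights. For $A\subseteq N$, remove from the induced subgraph
$G_A$ every edge whose weight is smallest in $G_A$. The components of what is
left form a partition $\Pm(A)$ of $A$. The \emph{$\Pm$-restricted game} of a game
$(N,v)$ is given by
\begin{equation}
\vb(A)=\sum_{F\in\Pm(A)}v(F),\qquad A\subseteq N .
\end{equation}
This variant of the graph-restricted game of \citet{Myerson} is due to
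\citet{GS}. Convex games have a non-empty core \citep{Shapley}, so it is natural
to ask which graphs pass convexity on to the restricted game. For Myerson's game
they are the graphs in which every cycle induces a complete subgraph \citep{NB}.
For $\Pm$, \citet{GS} considered \emph{$\F$-convexity}, which requires the
convexity inequality only for two connected coalitions with a connected
intersection. We say that there is \emph{inheritance of $\F$-convexity} for $G$
if $\vb$ is $\F$-convex whenever $v$ is superadditive and $\F$-convex.

\citet{SkodaChar} characterized this property by five conditions, which concern
the stars, paths, cycles, pans and pairs of adjacent cycles of $G$. Starting from
that characterization, \citet{SkodaCompl} showed that inheritance can be decided
in $O(n^6)$ time. His proof reduces the exponentially many paths and cycles to
polynomially many, using the fundamental cycles of a minimum spanning tree and a
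case analysis of adjacent cycles.

We prove the same theorem, for all weighted graphs and with the bound $O(n^3)$.
Neither the five conditions nor any other earlier result is assumed. The argument
has three steps. First, inheritance is equivalent to an intersection property:
two players who share a block in $\Pm(A)$ and in $\Pm(B)$ also share a block in
$\Pm(A\cap B)$, provided that $A$, $B$ and $A\cap B$ are connected. Second, this
property is equivalent to two conditions on the edge-weights. The main point is
that, under the first condition, any failure of the property involves two players
at distance at most two who are also joined by a path of heavier edges. The second
condition forces one such path to lie in both $A$ and $B$. Third, the two
conditions are tested with $O(n)$ graph searches and $O(n^3)$ table look-ups.

Several ingredients have precedents. \citet{GS} expressed inheritance for
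unanimity games as a condition on partitions, and our first step adapts their
criterion and their way of adding blocks one at a time. That unanimity games
suffice follows from the results of \citet{SkodaChar}; we obtain it directly. Our
first condition plays the part of his Star and Path conditions. The idea of
computing a shortest path and deleting its vertices in turn comes from
\citet{SkodaCompl}, where it serves to find adjacent cycles. What we add is the
two-condition characterization and its direct proof.

Section~\ref{sec:prelim} fixes the notation and establishes the intersection
property. Section~\ref{sec:cond} states the two conditions and proves that they
are necessary and sufficient. Section~\ref{sec:compl} gives the algorithm.

\section{Preliminary definitions and results}
\label{sec:prelim}

A \emph{game} on $N$ is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It
is \emph{superadditive} if $v(A\cup B)\ge v(A)+v(B)$ for disjoint $A$ and $B$. Put
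\[
\Delta v(A,B)=v(A\cup B)+v(A\cap B)-v(A)-v(B).
\]
A set $A\subseteq N$ is \emph{connected} if it is non-empty and $G_A$ is
connected, and $\F$ is the family of these sets. The game $v$ is
\emph{$\F$-convex} if $\Delta v(A,B)\ge0$ whenever $A,B,A\cap B\in\F$. For
$\emptyset\ne S\subseteq N$, the \emph{unanimity game} $u_S$ takes the value $1$
on the supersets of $S$ and $0$ elsewhere. It is superadditive and $\F$-convex.

The graph $G$ need not be connected. Paths have no repeated vertex, and
``shortest'' refers to the number of edges. We write $w_{ab}$ for the weight of
the edge $\{a,b\}$, and $\sigma(A)$ for the least weight of an edge of $G_A$, with
$\sigma(A)=+\infty$ if there is none. We write $x\sim_A y$ when $x$ and $y$ belong
to the same block of $\Pm(A)$, that is, when $G_A$ contains a path from $x$ to $y$
whose edges are all heavier than $\sigma(A)$. Blocks are connected. Since
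$A\subseteq B$ implies $\sigma(B)\le\sigma(A)$, we have
\begin{equation}\label{eq:mono}
A\subseteq B\ \text{ and }\ x\sim_A y\quad\Longrightarrow\quad x\sim_B y .
\end{equation}
If $C\subseteq A$ are both connected, we can pass from $C$ to $A$ through
connected sets by adding one vertex at a time. We call such a sequence a
\emph{chain} from $C$ to $A$.

\condition{Intersection Property}{If $A,B,A\cap B\in\F$, $x\sim_A y$ and
$x\sim_B y$, then $x\sim_{A\cap B}y$.}

\begin{proposition}\label{prop:games}
For any weighted graph $G$, the following claims are equivalent.
\begin{enumerate}[1)]
\item There is inheritance of $\F$-convexity for $G$.
\item The game $\overline{u_{\{x,y\}}}$ is $\F$-convex for all distinct $x,y\in N$.
\item The Intersection Property holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim 1 clearly implies Claim 2. The value $\overline{u_{\{x,y\}}}(A)$ is $1$ if
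$x\sim_A y$ and $0$ otherwise. If it equals $1$ on $A$ and on $B$, then
$\Delta\overline{u_{\{x,y\}}}(A,B)\ge0$ forces it to equal $1$ on $A\cap B$. So
Claim 2 implies Claim 3.

Assume Claim 3. Let $v$ be superadditive and $\F$-convex, and let $A$, $B$ and
$C=A\cap B$ be connected. For a chain $C_0,\dots,C_k$ from $C$ to $A$, the sum
\[
\sum_{t=1}^{k}\Delta\vb(C_t,\,B\cup C_{t-1})
\]
telescopes to $\Delta\vb(A,B)$. Its $t$-th term involves two connected sets with
intersection $C_{t-1}$. It is therefore enough to prove $\Delta\vb(A,B)\ge0$ when
$A=C\cup\{i\}$ with $i\notin B$.

There is a block $X$ of $\Pm(A)$ such that every other block is either $\{i\}$ or
a block of $\Pm(C)$. Indeed, if $\sigma(A)=\sigma(C)$, take the block containing
$i$. If $\sigma(A)<\sigma(C)$, no edge of $G_C$ is removed from $G_A$, and we take
the block containing $C$. By (\ref{eq:mono}), $X\cap C$ is a union of blocks
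$D_1,\dots,D_r$ of $\Pm(C)$, possibly with $r=0$. Let $\varepsilon=v(\{i\})$ if
$i\notin X$, and $\varepsilon=0$ otherwise. Then
\begin{equation}\label{eq:A}
\vb(A)-\vb(C)=\varepsilon+v(X)-\sum_{t=1}^r v(D_t).
\end{equation}
Let $Y_t$ be the block of $\Pm(B)$ containing $D_t$. The Intersection Property
gives $X\cap Y_t=D_t$, so the blocks $Y_t$ are distinct. The sets $X_0=X$ and
$X_t=X_{t-1}\cup Y_t$ are connected, and $X_{t-1}\cap Y_t=D_t$. Adding the
inequalities $\Delta v(X_{t-1},Y_t)\ge0$, we get
\begin{equation}\label{eq:X}
v(X)-\sum_{t=1}^r v(D_t)\le v(X_r)-\sum_{t=1}^r v(Y_t).
\end{equation}
Now $A\cup B$ is partitioned by $X_r$, the blocks of $\Pm(B)$ other than
$Y_1,\dots,Y_r$, and $\{i\}$ if $i\notin X$. By (\ref{eq:mono}), and since each
$Y_t$ meets $X$, every one of these sets lies within a block of $\Pm(A\cup B)$.
Superadditivity yields
\begin{equation}\label{eq:B}
\varepsilon+v(X_r)-\sum_{t=1}^r v(Y_t)\le\vb(A\cup B)-\vb(B).
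\end{equation}
Together, (\ref{eq:A}), (\ref{eq:X}) and (\ref{eq:B}) give $\Delta\vb(A,B)\ge0$.
\end{proof}

\section{Necessary and sufficient conditions on edge-weights}
\label{sec:cond}

For distinct vertices $i$ and $a$, let $K_i(a)$ be the vertex set of the component
of $G-i$ containing $a$. It includes every connected set that contains $a$ and
avoids $i$. An \emph{ascent} is a path $(i,a,a')$ with $w_{ia}<w_{aa'}$.

\condition{Ascent Condition}{Every ascent $(i,a,a')$ satisfies
$\sigma(K_i(a))=w_{aa'}$.}

\begin{proposition}\label{prop:ascent}
The Intersection Property implies the Ascent Condition.
\end{proposition}

\begin{proof}
Let $(i,a,a')$ be an ascent, $A=\{i,a,a'\}$ and $B=K_i(a)$. These sets and
$A\cap B=\{a,a'\}$ are connected. We have $a\sim_A a'$ and
$a\not\sim_{A\cap B}a'$, hence $a\not\sim_B a'$. So the edge $\{a,a'\}$ has the
least weight in $G_B$.
\end{proof}

Let $a\ne b$ be vertices and $s$ a real number. An \emph{$s$-link} from $a$ to $b$
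is a path with one or two edges, all of weight $s$. An \emph{$s$-bypass} from $a$
to $b$ is a path whose edges are all heavier than $s$. The next lemma explains why
links need no more than two edges.

\begin{lemma}\label{lem:link}
Assume the Ascent Condition. Let $\gamma$ be a path from $a$ to $b$ whose first
and last edges have weight $s$, and suppose that there is an $s$-bypass from $a$
to $b$. Then $\gamma$ is an $s$-link. Moreover, if $\gamma=(a,c,b)$, no edge
incident to $c$ is heavier than $s$.
\end{lemma}

\begin{proof}
We may assume that $\gamma$ has at least two edges. Let $c$ be its second vertex
and $f$ its last edge. Both ends of $f$ are in $K_a(c)$, so $\sigma(K_a(c))\le s$.
By the Ascent Condition there is no ascent $(a,c,c')$, which means that no edge
incident to $c$ is heavier than $s$.

In particular the bypass avoids $c$, so $b\in K_c(a)$. If $a'$ is the second
vertex of the bypass, then $(c,a,a')$ is an ascent, so $\sigma(K_c(a))>s$. The
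edge $f$ has weight $s$ and is incident to $b$, hence its other end is $c$. Thus
$\gamma=(a,c,b)$.
\end{proof}

A vertex $j\notin\{a,b\}$ is \emph{essential} for $\{a,b\}$ if it belongs to every
connected set $Z$ with $a\sim_Z b$. By (\ref{eq:mono}),
\begin{equation}\label{eq:ess}
j\text{ is essential for }\{a,b\}\quad\Longleftrightarrow\quad
a\not\sim_{K_j(a)}b ,
\end{equation}
where the right-hand side includes the case $b\notin K_j(a)$.

\condition{Bypass Condition}{Whenever $a$ and $b$ are joined by an $s$-link and by
an $s$-bypass, they are joined by an $s$-bypass whose internal vertices are all
essential for $\{a,b\}$.}

\begin{proposition}\label{prop:bypass}
Assume the Intersection Property. If $a$ and $b$ are joined by an $s$-link, then
every internal vertex of every shortest $s$-bypass from $a$ to $b$ is essential
for $\{a,b\}$. In particular the Bypass Condition holds.
\end{proposition}

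\begin{proof}
The Ascent Condition holds by Proposition~\ref{prop:ascent}. Let $\gamma$ be the
link, $R$ a shortest $s$-bypass, and $j$ an internal vertex of $R$. By
Lemma~\ref{lem:link}, the middle vertex of $\gamma$, if there is one, is incident
to no edge heavier than $s$. Hence $\gamma$ and $R$ form a cycle; let $Z$ be its
vertex set. As $R$ is shortest, the only edges of $G_Z$ heavier than $s$ are those
of $R$.

We claim that $\sigma(Z)=s$. Suppose that an edge $e$ of $G_Z$ is lighter than
$s$. Let $c$ and $a'$ be the second vertices of $\gamma$ and $R$. Then $(c,a,a')$
is an ascent and $Z\setminus\{c\}\subseteq K_c(a)$, so $c$ is an end of $e$. If
$\gamma$ is a single edge, then $c=b$, and by symmetry $a$ is an end of $e$ too.
This is impossible because $w_{ab}=s$. So $\gamma=(a,c,b)$, and $e=\{c,d\}$ for an
internal vertex $d$ of $R$. The cycle consists of two paths from $c$ to $d$, all
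of whose edges are heavier than $e$. Their vertex sets $A$ and $B$ satisfy
$c\sim_A d$ and $c\sim_B d$. But $A\cap B=\{c,d\}$ is connected and
$c\not\sim_{\{c,d\}}d$, contrary to the Intersection Property. This proves the
claim.

It follows that $a\sim_Z b$. The set $Z'=Z\setminus\{j\}$ is connected and
contains $\gamma$, so $\sigma(Z')=s$. The only edges of $G_{Z'}$ heavier than $s$
are those of $R-j$, so $a\not\sim_{Z'}b$. Since $Z\cap K_j(a)=Z'$, the
Intersection Property gives $a\not\sim_{K_j(a)}b$.
\end{proof}

\begin{theorem}\label{th:char}
There is inheritance of $\F$-convexity for a weighted graph $G$ if and only if $G$
satisfies the Ascent and Bypass Conditions.
\end{theorem}

\begin{proof}
Necessity follows from Propositions~\ref{prop:games}, \ref{prop:ascent} and
\ref{prop:bypass}. Conversely, assume the two conditions. By
Proposition~\ref{prop:games} it suffices to prove the Intersection Property.
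Suppose that $A$, $B$ and $C=A\cap B$ are connected, with $x\sim_A y$ and
$x\sim_B y$ but $x\not\sim_C y$. Then $|C|\ge2$, so $s=\sigma(C)$ is finite.

We first show that $\sigma(A)=s$ or $\sigma(B)=s$. Both numbers are at most $s$.
If $\sigma(A)<s$, a chain from $C$ to $A$ has consecutive terms $D$ and
$D\cup\{i\}$ with $\sigma(D\cup\{i\})<\sigma(D)=s$. So there is an edge $\{i,z\}$
lighter than $s$ with $z\in D$. Take any edge $\{z,z'\}$ of $G_D$. Then $(i,z,z')$
is an ascent, and $\sigma(K_i(z))=w_{zz'}\ge s$. The set $B\cup D$ is connected
and avoids $i$, so $B\subseteq K_i(z)$ and $\sigma(B)=s$. By symmetry we may
therefore assume that $\sigma(A)=s$.

Let $\gamma$ be a shortest path in $G_C$ from the block of $\Pm(C)$ containing $x$
to the block containing $y$, and let $a$ and $b$ be its ends. Its first and last
edges each join two different blocks, so they have weight $s$. We have
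$a\not\sim_C b$, while (\ref{eq:mono}) gives $a\sim_A b$ and $a\sim_B b$. As
$\sigma(A)=s$, there is an $s$-bypass from $a$ to $b$. By Lemma~\ref{lem:link},
$\gamma$ is an $s$-link. The Bypass Condition now provides an $s$-bypass from $a$
to $b$ whose internal vertices are essential for $\{a,b\}$. These vertices belong
to both $A$ and $B$, so this bypass lies in $G_C$. Hence $a\sim_C b$, a
contradiction.
\end{proof}

\begin{remark}
Let $G$ be obtained from a graph $H$ with all weights equal to $2$ by joining a
new vertex to every vertex of $H$ with weight $1$. The Ascent Condition always
holds. The Bypass Condition says that any two vertices in a component of $H$ are
joined in $H$ by a path whose internal vertices each separate them in $H$.
Equivalently, every cycle of $H$ induces a complete subgraph. This agrees with the
relation between $\Pm$ and Myerson's game found by \citet{SkodaChar}, and with the
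theorem of \citet{NB}.
\end{remark}

\section{Complexity of inheritance of $\F$-convexity}
\label{sec:compl}

As in \citet{SkodaCompl}, the input is the weighted adjacency matrix of $G$, and
comparing two weights takes constant time. A breadth-first search then costs
$O(n^2)$.

\begin{theorem}\label{th:main}
Given any weighted graph $G=(N,E,w)$ on $n$ vertices, one can decide in $O(n^3)$
time whether the $\Pm$-restricted game $(N,\vb)$ is $\F$-convex for every
superadditive and $\F$-convex game $(N,v)$.
\end{theorem}

\begin{proof}
The algorithm has three steps. It accepts if it has not rejected in Step~2 or
Step~3.
\begin{enumerate}[1)]
\item For each vertex $j$, compute the components $K$ of $G-j$, the numbers
$\sigma(K)$ and the partitions $\Pm(K)$. For each $a\ne j$, store
$\sigma(K_j(a))$ and a label identifying the block of $a$.
\item Reject if some ascent violates the Ascent Condition.
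\item For each non-isolated vertex $a$, let $s$ be the least weight of an edge
incident to $a$. List the vertices joined to $a$ by an $s$-link, and run a
breadth-first search from $a$ along the edges heavier than $s$. For each listed
vertex $b$ that is reached, the search tree contains a shortest $s$-bypass from
$a$ to $b$. Reject if one of its internal vertices is not essential for $\{a,b\}$.
\end{enumerate}

Step 1 takes $O(n^2)$ time for each $j$. After it, an ascent is checked in
constant time, and so is the essentiality of a vertex, by (\ref{eq:ess}). Step~2
examines $O(n^3)$ triples. Step~3 takes $O(n^2)$ time for each $a$, since it
follows at most $n$ paths of at most $n$ vertices. The total is $O(n^3)$.

If the algorithm rejects, there is no inheritance, by
Propositions~\ref{prop:games}, \ref{prop:ascent} and \ref{prop:bypass}. Suppose
that it accepts, so that the Ascent Condition holds. Let $a$ and $b$ be joined by
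an $s$-link and by an $s$-bypass, with second vertices $c$ and $a'$ respectively.
Then $(c,a,a')$ is an ascent, so every edge incident to $a$ other than $\{a,c\}$
is heavier than $s$. Thus $s$ is the value used for $a$ in Step~3, and that step
found an $s$-bypass from $a$ to $b$ whose internal vertices are all essential. The
Bypass Condition therefore holds, and Theorem~\ref{th:char} gives inheritance.
\end{proof}

\section{Conclusion}

For superadditive games, inheritance of $\F$-convexity under $\Pm$ can be decided
from the minimum partitions of the components of the $n$ graphs $G-j$, together
with one further breadth-first search from each vertex. Our argument uses the
connectedness of $A\cap B$ throughout, so it does not cover inheritance of
ordinary convexity, for which we refer to \citet{SkodaConv}. We have not
determined whether $O(n^3)$ can be lowered to $O(n^2)$, the size of the input
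matrix.

\end{document}
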